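# Global Convergence of Three-layer Mean Field Networks with Non-convex Losses and Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Under convergence assumptions, three-layer networks in the mean field regime are known to reach a global optimum in two cases: for convex losses, and for certain non-convex losses with noiseless labels. When the loss is non-convex and the labels are noisy, the conditional risk at a fixed input can have several wells. A predictor may then occupy the best well on part of the input space and a worse well on the rest. Such a predictor is stationary in function space, so universal approximation does not exclude it.

We show that a sufficiently smooth first layer does exclude it. Training obeys *Maxwell's equal-area rule*: the predictor may develop jumps, but its conditional risk may not. In every dimension, and with no assumption on the trajectory, we prove this for a fixed erf first layer with Gaussian weights, and for a cosine first layer with exponentially decaying weight density that is trained for any finite time. If the predictions settle and the second layer does not saturate, the risk consequently tends to the Bayes risk once it falls below the level of the spurious wells. For every polynomial tail exponent, we construct a universal first layer for which both conclusions fail.

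## 1 Introduction

The mean field (MF) limit describes the training of a wide neural network by a nonlinear dynamics that does not depend on the widths. It has led to global convergence guarantees for two-layer networks with convex losses (Mei, Montanari & Nguyen, 2018; Chizat & Bach, 2018).

Pham & Nguyen (2021) proved such a guarantee for three layers, using universal approximation in place of convexity. Their argument shows that, at almost every input $x$, the limiting prediction is a critical point of the conditional risk
$$R(x,z)=\mathbb E[\mathcal L(Y,z)\mid X=x].$$
Their Theorem 8 treats two cases in which every such critical point is optimal. In the first, the loss is convex. In the second, the labels are noiseless and the loss vanishes at its critical points.

Non-convex losses, however, are commonly used because the labels are noisy. With a bounded loss and a cluster of outliers, $R(x,\cdot)$ can have one well at the clean label and another at the outliers. We therefore ask:

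*Can a trained network stay in the right well for some inputs and in a wrong well for others?*

For gradient descent in function space it can, since each input descends into its own well. For a network, the answer depends on whether the boundary between the two regions keeps moving as it sharpens. We proceed in three steps.

**Step 1 (Theorem 1 in Section 3).** We prove that the limiting conditional risk is a locally Lipschitz function of the input. A jump of the predictor can therefore join only two values of equal risk. The proof deforms the input space. For suitable first layers, the weights can reproduce this deformation at a relative cost of order $\log t$ at time $t$, which is just small enough for energy dissipation to control.

**Step 2 (Theorem 3 in Section 4.1).** We deduce that on a connected input domain the network is optimal almost everywhere or almost nowhere. This gives global convergence when the conditional risk has spurious local minima. Our convergence assumption concerns the predictions, and it allows the weights of the first two layers to diverge.

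**Step 3 (Theorem 6 in Section 4.2).** We show that universal approximation alone is not enough. With polynomially decaying first-layer frequencies, the boundary can stop after a finite distance.

Complete proofs are in the appendices.

**Notations.** $K$ is a positive constant that may change between occurrences and does not depend on time. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for $L^2$ norms over the neurons, and $\tilde x=(x,1)$. The symbol $\rightharpoonup$ denotes weak-* convergence in $L^\infty(D)$, where $D$ is the input domain.

## 2 Three-layer neural networks and the mean field limit

### 2.1 Mean field limit

We consider the network
$$x\mapsto\frac1{n_2}\sum_{j_2=1}^{n_2}\mathbf w_3(j_2)\,\varphi_2\Big(\frac1{n_1}\sum_{j_1=1}^{n_1}\mathbf w_2(j_1,j_2)\,\varphi_1(\langle \mathbf w_1(j_1),\tilde x\rangle)\Big),\qquad x\in\mathbb R^d.$$
An output activation can be absorbed into the loss. The three layers are initialized i.i.d. from laws $\rho^1,\rho^2,\rho^3$.

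In the MF limit, the neurons can be labelled by their initial weights $C_1\sim\rho^1$ and $C_2\sim\rho^3$, and $\rho^2$ enters only through its mean $m_2$ (Pham & Nguyen, 2021, Appendix D). We work with this reduced form. Let
$$H_t(x,c_2)=\mathbb E_{C_1}\big[w_2(t,C_1,c_2)\varphi_1(\langle w_1(t,C_1),\tilde x\rangle)\big],$$
$$\hat y_t(x)=\mathbb E_{C_2}\big[w_3(t,C_2)\varphi_2(H_t(x,C_2))\big],$$
$$\Delta_t(x,c_2)=\partial_zR(x,\hat y_t(x))\,w_3(t,c_2)\,\varphi_2'(H_t(x,c_2)).$$
The state $W=(w_1,w_2,w_3)$ starts from $(c_1,m_2,c_2)$ and solves the MF ODEs
$$\begin{aligned}
\partial_tw_3&=-\xi_3\,\mathbb E_X\big[\partial_zR(X,\hat y_t(X))\,\varphi_2(H_t(X,c_2))\big],\\
\partial_tw_2&=-\mathbb E_X\big[\Delta_t(X,c_2)\,\varphi_1(\langle w_1,\tilde X\rangle)\big],\\
\partial_tw_1&=-\xi_1(t)\,\mathbb E_{X,C_2}\big[\Delta_t(X,C_2)\,w_2\,\varphi_1'(\langle w_1,\tilde X\rangle)\tilde X\big].
\end{aligned}$$
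Here $\xi_3\in\{0,1\}$, and the schedule $\xi_1\ge0$ is bounded and Lipschitz.

### 2.2 Conditional risk

The conditional risk of the network and its total risk are
$$r_t(x)=R(x,\hat y_t(x)),\qquad \mathscr L(t)=\mathbb E[r_t(X)].$$
Let $R_*(x)=\inf_zR(x,z)$. The Bayes risk is $\mathbb E[R_*(X)]$.

**Assumption 1 (Regularity).**

1. $X$ has a density $p$ of bounded variation on $\mathbb R^d$. The density is positive and $C^1$ on a bounded connected open set $D$, and zero elsewhere.
2. $R\ge0$ is $C^1$ on $\mathbb R^d\times\mathbb R$. The functions $R$, $\nabla_xR$ and $\partial_zR$ are bounded, and $\partial_zR$ is $K$-Lipschitz in $z$.
3. $\varphi_1$ is bounded, $\varphi_1'$ and $\varphi_2'$ are bounded and Lipschitz, and $\varphi_2'>0$. If $\xi_3=1$, then $\varphi_2$ is bounded. The law $\rho^3$ has bounded support.

The MF ODEs then have a unique global solution. For bounded $\varphi_2$ this is Theorem 1 of Pham & Nguyen (2021). Their Picard iteration also covers unbounded $\varphi_2$ when $w_3$ is fixed.

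## 3 Maxwell's rule

### 3.1 The first layer

**Assumption 2 (First layer).** One of the following holds.

- **(A)** $\varphi_1(s)=\operatorname{erf}(s/\sqrt2)$, $\rho^1=\mathcal N(0,I_{d+1})$ and $\xi_1\equiv0$.
- **(B)** $\varphi_1=\cos$, $\rho^1$ has density proportional to $e^{-|w|}$ on $\mathbb R^{d+1}$, and $\xi_1(t)=0$ for $t\ge T_0$, where $T_0<\infty$ is arbitrary.
- **(C)** $d=1$, $\varphi_1=\tanh$, $\xi_1\equiv1$, and $\rho^1$ has full support and a finite second moment. Moreover, $\mathbb E|w_3|$ and $\operatorname{ess\,sup}_{c_2}\mathbb E_{C_1}|w_2|$ stay bounded in time, and
$$\operatorname*{ess\,sup}_{c_1}\ \mathbb E_{C_2}|\partial_tw_2(t,c_1,C_2)|\to0\quad\text{as }t\to\infty.\tag{1}$$

Cases (A) and (B) allow any dimension and assume nothing about the trajectory. In case (C) the first layer is trained forever and its weights may diverge. Condition (1) is the essential supremum condition of Pham & Nguyen (2021). We set $T_0=0$ in cases (A) and (C).

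### 3.2 Main result: the conditional risk does not jump

**Theorem 1.** *Under Assumptions 1 and 2, there are times $t_k\to\infty$ such that*
$$\mathbb E\big[\partial_zR(X,\hat y_{t_k}(X))\,\langle v(X),\nabla\hat y_{t_k}(X)\rangle\big]\to0\qquad\text{for all }v\in C_c^1(D;\mathbb R^d).\tag{2}$$
*Along these times $r_{t_k}\rightharpoonup r$, where $r$ is locally Lipschitz on $D$ and $|\nabla r|\le\sup|\nabla_xR|$.*

*In cases (A) and (B) with $\xi_3=0$, the whole trajectory satisfies $r_t\rightharpoonup r$ as $t\to\infty$.*

The bound on $\nabla r$ does not involve the network, even though $\nabla\hat y_t$ may blow up.

Call $z\in\mathbb R$ a *cluster value* of a function $f$ at $x_0$ if the set $\{x:|x-x_0|+|f(x)-z|<\epsilon\}$ has positive measure for every $\epsilon>0$. The two sides of a jump are examples.

**Corollary 2 (Equal-area rule).** *In the setting of Theorem 1, suppose that $\hat y_t(X)\to f(X)$ in probability. If $z^-$ and $z^+$ are cluster values of $f$ at $x_0\in D$, then*
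$$\int_{z^-}^{z^+}\partial_zR(x_0,z)\,dz=0.$$

Indeed, $R(x,f(x))=r(x)$ almost everywhere and $r$ is continuous, so $R(x_0,z^\pm)=r(x_0)$. This is Maxwell's condition for the coexistence of two phases.

## 4 Convergence to global optima

### 4.1 Main result: global convergence

We measure the sensitivity of the output to the second layer by
$$\kappa_t(x)=\mathbb E_{C_2}\big[|w_3(t,C_2)|\,\varphi_2'(H_t(x,C_2))\big].$$

**Assumption 3.**

1. *Gap:* There is a continuous function $R_{\rm sp}>R_*$ on $D$ such that $R(x,z)\ge R_{\rm sp}(x)$ at every non-optimal critical point $z$ of $R(x,\cdot)$, and $\liminf_{|z|\to\infty}R(x,z)\ge R_{\rm sp}(x)$.
2. *Convergence mode:* Every sequence of times tending to infinity has a subsequence along which $\hat y_t$ converges almost everywhere in $[-\infty,\infty]$.
3. *No saturation:* $\sup_t\mathbb E|w_3|<\infty$, and $\liminf_{t\to\infty}\int_B\kappa_t>0$ for every $B\subset D$ of positive measure.

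The gap condition holds, for example, when $\mathcal L(y,z)=1-e^{-(z-y)^2}$ and $Y$ equals $g(X)$ plus independent noise with finitely many values. In that example there can be any number of wells.

Assumption 3.3 is automatic if $\inf\varphi_2'>0$ and the third layer is nonzero and untrained. Assumptions 3.2 and 3.3 both follow if the weights converge in the sense of Pham & Nguyen (2021), with a nonzero limiting third layer. Convergence in that sense forces a continuous limiting predictor, so it excludes jumps by hypothesis. Assumption 3 allows them.

**Theorem 3.** *Under Assumptions 1, 2 and 3, if $\mathscr L(t_0)<\mathbb E[R_{\rm sp}(X)]$ at some time $t_0\ge0$, then*
$$\lim_{t\to\infty}\mathscr L(t)=\mathbb E[R_*(X)].$$

At time $t_0$, the predictor may lie in a wrong well for almost all of the probability mass. Some condition at $t_0$ is necessary, since a network that starts at the bottom of a wrong well at every input never moves.

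We give two variants with fewer assumptions. The first concerns classification with the sigmoid loss. It allows saturation, and it allows noise rates arbitrarily close to $1/2$.

**Corollary 4.** *Let $Y\in\{\pm1\}$, $\mathcal L(y,z)=(1-y\tanh z)/2$ and $\eta(x)=\mathbb E[Y\mid X=x]$. Suppose that the two sets $D_\pm=\{x\in D:\pm\eta(x)>0\}$ are nonempty and connected, and put $M_\pm=\int_{D_\pm}|\eta|p$.*

*Under Assumptions 1, 2 and 3.2 with $\xi_3=1$, if $\mathscr L(t_0)<(1-\max\{M_+,M_-\})/2$ at some time $t_0$, then $\mathscr L(t)$ tends to the Bayes risk $(1-\mathbb E|\eta(X)|)/2$.*

The second variant has a linear second activation and needs no part of Assumption 3.

**Corollary 5.** *Suppose that Assumption 1 holds, together with case (A) or (B) of Assumption 2. Let $\varphi_2$ be the identity, $\xi_3=0$, $\rho^3\ne\delta_0$, and $R(x,z)=V(z-g(x))$ with $g\in C^1(\mathbb R^d)$. Then for every $B\subset D$ of positive measure,*
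$$\lim_{t\to\infty}\mathbb E[r_t(X)\mid X\in B]=\lim_{t\to\infty}\mathscr L(t).$$
*In particular, a network that attains the optimal risk on one such set attains the Bayes risk.*

### 4.2 Universal approximation is not enough

Fix $q>1$, and consider the following model.

- The input $X$ is uniform on $D=(-\pi/2,\pi/2)$.
- $\varphi_1=\cos$, and $\rho^1$ is the law of $(n,b)$. The frequency $n$ is a positive odd integer with probability proportional to $n^{-q}$. The phase $b$ is independent and uniform on $[0,2\pi]$.
- $m_2=0$, $\rho^3=\delta_1$ and $\xi_1=\xi_3=0$.
- $\varphi_2$ is any admissible activation that equals the identity on $[-5,5]$.

The first-layer features have dense span in $L^2(D)$.

**Theorem 6.** *For every $q>1$, there are $\epsilon>0$ and a conditional risk $R(x,z)=V(z-g(x))$ with the following properties. The model above satisfies Assumptions 1 and 3, with $R_*=0$ and $R_{\rm sp}=\epsilon$, and it satisfies condition (1). For some $x_*\in D$,*
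$$\hat y_t\to g+\operatorname{sgn}(\cdot-x_*)\ \text{ in }L^2(D),\qquad V(1)=0,\qquad V(-1)=\epsilon.$$
*Thus the limiting conditional risk jumps at $x_*$, and $0<\lim_t\mathscr L(t)<\mathbb E[R_{\rm sp}(X)]$.*

**Remark 7.** If $n^{-q}$ is replaced by $e^{-n}$ in this model, the conclusions of Theorems 1 and 3 hold again (see Appendix B). The failure is therefore caused by the tail of $\rho^1$.

### 4.3 High-level idea of the proof

Universal approximation tests the gradient against perturbations $\hat y\mapsto\hat y+s\psi$ with $\psi$ fixed. At a sharp boundary between two wells, these tests detect nothing, because the prediction is critical on both sides.

We test instead against $\hat y(x)\mapsto\hat y(x+sv(x))$, which moves the boundary. The derivative of the risk is then the difference between the depths of the wells, integrated along the boundary against the normal component of $v$. It does not become small as the boundary sharpens.

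To realize this perturbation, it suffices to add $s\langle v,\nabla H_t\rangle$ to every second-layer preactivation. In cases (A) and (B), the preactivations at time $t$ essentially contain only degrees or frequencies up to $K\log t$. The required direction in $w_2$ therefore has norm at most $KN(t)\log t$, where $N(t)$ is the length of the trajectory plus a constant.

A persistent violation of (2) would then force $N'N\log t\ge\delta>0$. This would make the risk decrease by a multiple of $\log\log N(t)$, which is unbounded.

With a polynomial tail, the frequencies grow like $t^{1/q}$. If the two wells have nearly equal depth, we show that the boundary moves by $O(t^{-1/q})$ each time $t$ doubles. These displacements are summable, so the boundary stops.

## 5 Discussion

The closest earlier results are those of Pham & Nguyen (2021) and their multilayer extension (Nguyen & Pham, 2020). We use their model, their passage from universal approximation to pointwise criticality, and their observation that the first-layer map is onto at every finite time. Other MF guarantees, including the recent work of Petit, Poon & Peyré (2026) on shallow models, rely on convexity of the loss. Three-layer networks with a fixed first layer were studied for the squared loss by Chen, Vanden-Eijnden & Bruna (2022).

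Non-convex losses with noisy labels have been analyzed for linear predictors, under conditions that exclude bad stationary points (Mei, Bai & Montanari, 2018; Diakonikolas et al., 2020). Guo, Hu & Shi (2018) treat kernel gradient descent with a robust loss whose scale parameter grows. We know of no earlier result that determines whether distinct wells of the conditional risk can coexist after training.

Several ideas come from other fields. Inner variations and the resulting Weierstrass–Erdmann corner condition are classical (Giaquinta & Hildebrandt, 1996). Lemma 8 is a logarithmic refinement of the weighted almost-critical sequences of Cerami (1978). In reaction–diffusion equations the deeper well invades the shallower one (Fife & McLeod, 1977). In viscous and nonlocal models, interfaces that violate Maxwell's rule can persist (Pego, 1987; Novick-Cohen & Pego, 1991; Bates et al., 1997). Our risk contains no interfacial energy, so the selection of a well comes entirely from the parametrization.

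Our results have three limitations. They give no useful rate. Theorem 3 retains a convergence mode assumption, which rules out ever finer mixtures of wells. Finally, the first layers in Assumption 2 are specific: we do not settle a fixed tanh layer with Gaussian weights, tails between polynomial and exponential, or a first layer trained forever when $d\ge2$.

## A Preliminary estimates

Integrating the MF ODEs from the top layer down gives
$$|w_3|\le K(1+t),\qquad|\Delta_t|\le K(1+t),\qquad|w_2|\le K(1+t)^2.\tag{3}$$
Under Assumption 2, $w_1(t,\cdot)$ is square integrable, so $H_t$ and $\hat y_t$ are $C^1$ in $x$.

By the chain rule, $\mathscr L$ is nonincreasing, and $\mathscr L'=-\|\partial_tW\|^2$ for $t\ge T_0$. Define
$$N(t)=3+\|W(T_0)\|+\int_{T_0}^t\|\partial_sW\|\,ds.$$
Then $1+\|W(t)\|\le N(t)$ and $\mathscr L'=-(N')^2$ for $t\ge T_0$.

**Lemma 8.** *There are times $t_k\to\infty$ such that $N'(t_k)N(t_k)\log t_k\to0$.*

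*Proof.* Otherwise $N'N\log t\ge\delta>0$ for all $t\ge t_1$. Integration gives $N(t)^2\ge2\delta(t-t_1)/\log t$. Hence $N\to\infty$, and $\log t\le3\log N(t)$ for large $t$. For such $t$,
$$-\mathscr L'=(N')^2\ge\frac{\delta N'}{3N\log N}=\frac\delta3(\log\log N)'.$$
This contradicts $\mathscr L\ge0$. ∎

We fix these times and pass to subsequences without changing notation. The next lemma restates the topological observation of Pham & Nguyen (2021).

**Lemma 9.** *For each finite $t$, the map $M=w_1(t,\cdot)$ is Lipschitz and onto $\mathbb R^{d+1}$, and $M-\mathrm{id}$ is bounded.*

*Proof.* Regard $(\Delta_s)_{s\le t}$ as given. For each $c_1$, the pair $(w_1(s,c_1),w_2(s,c_1,\cdot))$ solves the same ODE, started at $(c_1,m_2)$. On the region described by (3), its vector field is bounded and Lipschitz. Thus $M-\mathrm{id}$ is bounded, and $M$ is Lipschitz by Gronwall's lemma.

For any $w$, the continuous map $c\mapsto w+c-M(c)$ has bounded range. By Brouwer's theorem it has a fixed point $c$, and then $M(c)=w$. ∎

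## B Maxwell's rule: proofs for Section 3

For $v\in C^1(\mathbb R^d;\mathbb R^d)$, let $I_t(v)$ be the expectation in (2), taken at time $t$. The chain rule gives
$$I_t(v)=\mathbb E_{X,C_2}\big[\Delta_t(X,C_2)\langle v(X),\nabla H_t(X,C_2)\rangle\big].\tag{4}$$
On the other hand, $\partial_zR\,\nabla\hat y_t=\nabla r_t-\nabla_xR(x,\hat y_t)$. Integration by parts yields
$$I_t(v)=-\int r_t\,\operatorname{div}(pv)-\int\langle pv,\nabla_xR(x,\hat y_t)\rangle\,dx.\tag{5}$$
Since $p$ has bounded variation, $\operatorname{div}(pv)$ is a finite measure on $\bar D$. Therefore
$$|I_t(v)|\le K\|v\|_{C^1(\bar D)}\quad\text{for all }t.\tag{6}$$

### B.1 Cases (A) and (B)

For $t\ge T_0$ the first layer is fixed. Let $\mathcal H$ be the space of functions
$$h(x)=\mathbb E\big[a(C_1)\varphi_1(\langle w_1(T_0,C_1),\tilde x\rangle)\big],\qquad a\in L^2(\rho^1),$$
where $\|h\|_{\mathcal H}$ is the smallest possible $\|a\|$. This is the reproducing kernel Hilbert space of the features. The equation for $w_2$ and the Cauchy–Schwarz inequality give
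$$\big|\mathbb E_X[\Delta_t(X,c_2)h(X)]\big|\le\|h\|_{\mathcal H}\,\|\partial_tw_2(t,\cdot,c_2)\|.\tag{7}$$

**Lemma 10.** *In cases (A) and (B), $\mathcal H$ is dense in $L^2(p)$. There are smooth vector fields $v_1,\dots,v_d$, linearly independent at every point, and a linear space $\Psi$ of smooth functions whose $C^1(\bar D)$-closure contains $C_c^1(D)$, such that*
$$\|\psi h\|_{\mathcal H}\le K_\psi\|h\|_{\mathcal H},\tag{8}$$
$$\|\psi\langle v_j,\nabla H_t(\cdot,c_2)\rangle\|_{\mathcal H}\le K_\psi\big(1+\|w_2(t,\cdot,c_2)\|\big)\log(2+t)\tag{9}$$
*for all $\psi\in\Psi$, $h\in\mathcal H$ and $t\ge T_0$.*

*Proof in case (A).*

**Step 1: The space $\mathcal H$.** Let $\theta(x)=\tilde x/\sqrt{2+|x|^2}$. For a standard Gaussian $G$, we have $\varphi_1(s)=\mathbb E\operatorname{sgn}(s+G)$. The kernel of the features is therefore (Williams, 1997)
$$k(x,x')=\frac2\pi\arcsin\langle\theta(x),\theta(x')\rangle=\sum_{n\text{ odd}}\alpha_n\langle\theta(x),\theta(x')\rangle^n,\qquad\alpha_n\asymp n^{-3/2}.$$
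Two feature maps with the same kernel define the same space. Hence $\mathcal H$ consists of the series
$$h=\sum_{n\text{ odd}}\langle A_n,\theta^{\otimes n}\rangle,\qquad\|h\|_{\mathcal H}^2=\min\sum_n|A_n|^2/\alpha_n<\infty,$$
where $A_n$ is a tensor of order $n$ and the minimum is over representations of $h$.

**Step 2: Multipliers.** Let $\Psi$ be the space of even polynomials in $\theta$. Multiplication by a monomial of even degree $l$ turns $A_n$ into a tensor of order $n+l$ with the same norm. Since $\alpha_n/\alpha_{n+l}$ is bounded in $n$, (8) follows.

We have $\theta_{d+1}>0$ and $x_i=\theta_i/\theta_{d+1}$. Thus any $C^1$ function of $x$ can be written near $\bar D$ as $F\circ\theta$, where $F\in C^1(\mathbb R^{d+1})$ can be chosen even or odd. Approximating $F$ in $C^1$ by polynomials of the same parity proves both density claims.

**Step 3: Derivatives.** Let $v_j(x)=2\mathbf e_j+x_jx$, where $\mathbf e_j$ is the $j$-th basis vector. These are the columns of the invertible matrix $2I+xx^\top$. Direct calculation gives
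$$\langle v_j,\nabla\theta_i\rangle=2\delta_{ij}\theta_{d+1}\quad(i\le d),\qquad\langle v_j,\nabla\theta_{d+1}\rangle=-\theta_j.$$
So $v_j$ acts linearly on $\theta$. Differentiation along $v_j$ therefore turns $A_n$ into a tensor of the same order with norm at most $2n|A_n|$.

Fix $c_2$ and set $\sigma(dx)=-p(x)\int_0^t\Delta_s(x,c_2)\,ds\,dx$. By (3), its total variation is at most $K(1+t)^2$. We have
$$w_2(t,c_1,c_2)-m_2=\int\varphi_1(\langle c_1,\tilde x\rangle)\,\sigma(dx).$$
The features have mean zero, so $H_t(\cdot,c_2)=\int k(\cdot,x)\sigma(dx)$. This function has coefficients $A_n=\alpha_n\int\theta^{\otimes n}d\sigma$. With $\tau=\max_{\bar D}|\theta|<1$, they satisfy
$$\sum_n\frac{|A_n|^2}{\alpha_n}=\iint k\,d\sigma\,d\sigma=\|w_2(t,\cdot,c_2)-m_2\|^2,\qquad|A_n|\le K\alpha_n(1+t)^2\tau^n.$$
The geometric decay justifies termwise differentiation. For every $\Lambda\ge1$,
$$\|\langle v_j,\nabla H_t(\cdot,c_2)\rangle\|_{\mathcal H}^2\le4\Lambda^2\|w_2(t,\cdot,c_2)-m_2\|^2+K(1+t)^4\sum_{n>\Lambda}n^2\tau^{2n}.$$
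Take $\Lambda$ to be a large multiple of $\log(2+t)$ and apply (8). This proves (9). ∎

*Proof in case (B).*

**Step 1: The trained first layer.** Let $M=w_1(T_0,\cdot)$, and let $\mu$ be the law of $U=M(C_1)$. Since $M-\mathrm{id}$ is bounded,
$$\mathbb P(|U-w|\le l)\le K_le^{-|w|}\quad\text{for all }w\text{ and }l.\tag{10}$$
Since $M$ is Lipschitz and onto, $\operatorname{vol}(B)\le K\operatorname{vol}(M^{-1}B)$ for every Borel set $B$. If $B$ lies in a unit ball centered at $w$, the density of $\rho^1$ is comparable to $e^{-|w|}$ on both $B$ and $M^{-1}B$. It follows that $\rho^1\le K\mu$.

A signed measure $\beta(w)dw$ thus has a density with respect to $\mu$, and the squared $L^2(\mu)$ norm of this density is at most $K\int\beta^2e^{|w|}$. Consequently
$$\Big\|\int\beta(w)\cos\langle w,\tilde x\rangle\,dw\Big\|_{\mathcal H}^2\le K\int\beta(w)^2e^{|w|}dw.\tag{11}$$

**Step 2: Multipliers.** Let $\Psi$ consist of the functions $\psi(x)=\int\zeta(w)\cos\langle w,\tilde x\rangle dw$, with $\zeta\in C_c(\mathbb R^{d+1})$ even. They approximate every trigonometric polynomial in $C^1(\bar D)$, and they belong to $\mathcal H$ by (11). This proves the density claims.

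For $a\in L^2(\rho^1)$ and $|s|\le\pi/2$, the product formula for cosines gives
$$\psi(x)\,\mathbb E[a\cos(\langle U,\tilde x\rangle+s)]=\int\beta(w)\cos\langle w,\tilde x\rangle dw,\qquad\beta(w)=\mathbb E[a\,\zeta(w-U-s\mathbf e_{d+1})].$$
By Cauchy–Schwarz and (10),
$$\beta(w)^2\le K_\psi e^{-|w|}\,\mathbb E\big[a^2|\zeta(w-U-s\mathbf e_{d+1})|\big].$$
By (11), the product therefore has $\mathcal H$-norm at most $K_\psi\|a\|$. Taking $s=0$ proves (8).

**Step 3: Derivatives.** Take $v_j=\mathbf e_j$, $s=\pi/2$ and $a=w_2(t,\cdot,c_2)U_j$. The product in Step 2 is then $\psi\,\partial_jH_t(\cdot,c_2)$. By (3) and (10), for every $\Lambda\ge1$,
$$\|a\|^2\le\Lambda^2\|w_2(t,\cdot,c_2)\|^2+K(1+t)^4e^{-\Lambda/2}.$$
Taking $\Lambda=8\log(2+t)$ proves (9). ∎

### B.2 Case (C)

**Lemma 11.** *In case (C), for every precompact set $\mathcal F\subset L^2(p)$,*
$$\mathbb E_{C_2}\sup_{\psi\in\mathcal F}\big|\mathbb E_X[\Delta_t(X,C_2)\psi(X)]\big|\to0\quad\text{as }t\to\infty.\tag{12}$$
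*Moreover, $I_{t_k}(v)\to0$ for every $v\in C_c^1(D)$.*

*Proof.* By Lemma 9, $w_1(t,C_1)$ has full support. Condition (1) and continuity in $w$ then give (12) for each single function $\psi(x)=\tanh\langle w,\tilde x\rangle$. Hence (12) holds for every finite subset of the span of these functions.

This span is dense in $C(\bar D)$ (Cybenko, 1989), and hence in $L^2(p)$. We also have $|\Delta_t|\le K|w_3|$, and $\mathbb E|w_3|$ is bounded. Approximating $\mathcal F$ by finite subsets of the span proves (12).

For $w=(u,b)$, let $\bar v(w)=v(-b/u)$ if $u\ne0$, and let $\bar v(w)=0$ otherwise. Define
$$\psi_w(x)=u\,\varphi_1'(ux+b)\,\big(v(x)-\bar v(w)\big).$$
Writing $w_1(t,C_1)=(u_t,b_t)$, we obtain from (4) and the equation for $w_1$ that
$$I_t(v)=-\mathbb E\big[u_t\,\bar v(w_1)\,\partial_tb_t\big]+\mathbb E_{C_1,C_2}\big[w_2\,\mathbb E_X[\Delta_t\psi_{w_1}]\big].$$
The first term is at most $\|v\|_\infty NN'$ in absolute value, so it tends to zero along $t_k$.

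For the second term, note that
$$|\psi_w(x)|\le\|v'\|_\infty\,|ux+b|\,\varphi_1'(ux+b).$$
By bounded convergence, $\psi_w\to0$ in $L^2(p)$ as $|w|\to\infty$. For $w$ in a bounded set, the functions $\psi_w$ are bounded in $C^1(\bar D)$. The family $\{\psi_w\}$ is therefore precompact in $L^2(p)$. The second term tends to zero by (12) and the bound on $\mathbb E_{C_1}|w_2|$. ∎

### B.3 Proof of Theorem 1

In case (C), Lemma 11 gives (2). In cases (A) and (B), equations (4), (7) and (9) give
$$|I_t(\psi v_j)|\le K_\psi\,N'(t)N(t)\log(2+t),\qquad\psi\in\Psi.$$
The right-hand side tends to zero along $t_k$. Every $v\in C_c^1(D;\mathbb R^d)$ is a $C^1(\bar D)$-limit of sums $\sum_j\psi_jv_j$ with $\psi_j\in\Psi$. The uniform bound (6) now gives (2).

Pass to a subsequence along which $r_{t_k}\rightharpoonup r$ and $\nabla_xR(\cdot,\hat y_{t_k})\rightharpoonup G$. As $v$ ranges over $C_c^1(D;\mathbb R^d)$, so does $pv$. Hence (2) and (5) imply
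$$\nabla r=G\quad\text{in the sense of distributions on }D.\tag{13}$$
Since $|G|\le\sup|\nabla_xR|$, the function $r$ has a locally Lipschitz representative with the stated bound.

Finally, let $\xi_3=0$ in case (A) or (B). For $t\ge T_0$ we have $\|\partial_tH_t(\cdot,c_2)\|_{\mathcal H}\le\|\partial_tw_2(t,\cdot,c_2)\|$. For $\psi\in\Psi$, (7) and (8) give
$$\Big|\frac d{dt}\mathbb E[\psi(X)r_t(X)]\Big|=\big|\mathbb E[\Delta_t\,\psi\,\partial_tH_t]\big|\le K_\psi\|\partial_tw_2\|^2=-K_\psi\mathscr L'(t).$$
The right-hand side is integrable in time, so $\mathbb E[\psi(X)r_t(X)]$ converges. Since $r_t$ is uniformly bounded and $\Psi$ is dense in $L^1(p)$, we conclude that $r_t\rightharpoonup r$. ∎

*Proof of Remark 7.* In that model, $\|h\|_{\mathcal H}^2$ is a constant multiple of $\sum_{n\in2\mathbb Z+1}e^{|n|}|\hat h(n)|^2$. Take $v_1=1$, and let $\Psi$ be the $\pi$-periodic trigonometric polynomials. Multiplication by an element of $\Psi$ shifts frequencies by bounded even amounts, which gives (8). The truncation in Step 3 of case (B) gives (9). Thus Lemma 10 holds, and the proofs of Theorems 1 and 3 apply unchanged. ∎

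## C Global convergence: proofs for Section 4.1

**Lemma 12.** *Under Assumptions 1 and 2, if $\sup_t\mathbb E|w_3|<\infty$, then $\kappa_{t_k}\,\partial_zR(\cdot,\hat y_{t_k})\rightharpoonup0$.*

*Proof.* These functions are uniformly bounded, and
$$\mathbb E[\psi\,\kappa_t\,\partial_zR]=\mathbb E_{C_2}\big[\operatorname{sgn}(w_3)\,\mathbb E_X[\Delta_t\psi]\big].$$
In cases (A) and (B), (7) bounds this by $\|\psi\|_{\mathcal H}N'(t)$ for $\psi$ in the dense space $\mathcal H$. In case (C), apply (12). ∎

*Proof of Theorem 3.* Pass to a subsequence along which $\hat y_{t_k}\to f$ almost everywhere and $\kappa_{t_k}\rightharpoonup\kappa$. By Assumption 3.3, $\kappa>0$ almost everywhere.

On the set where $f$ is finite, $\partial_zR(\cdot,\hat y_{t_k})$ converges boundedly to $\partial_zR(\cdot,f)$. Lemma 12 gives $\kappa\,\partial_zR(\cdot,f)=0$ there. So at almost every point of this set, $f(x)$ is a critical point and $r(x)=R(x,f(x))$. On the set where $f$ is infinite, Fatou's lemma and Assumption 3.1 give $r\ge R_{\rm sp}$ almost everywhere.

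The sets $\{r=R_*\}$ and $\{r\ge R_{\rm sp}\}$ therefore cover almost all of $D$. They are disjoint. They are also closed in $D$: the function $r$ is continuous by Theorem 1, and $R_*$ is Lipschitz because $\nabla_xR$ is bounded. Hence they cover $D$, and by connectedness one of them equals $D$.

Since
$$\mathbb E[r(X)]=\lim_t\mathscr L(t)\le\mathscr L(t_0)<\mathbb E[R_{\rm sp}(X)],$$
we must have $r=R_*$ on $D$. ∎

*Proof of Corollary 4.* Here $\partial_zR\,\nabla\hat y_t=-\frac12\eta\,\nabla\tanh\hat y_t$. Pass to a subsequence with $\hat y_{t_k}\to f$ almost everywhere. By (2), $\nabla\tanh f=0$ in the sense of distributions on $D_+$ and on $D_-$. Hence $f=\pm a_\pm$ on $D_\pm$ for some constants $a_\pm\in[-\infty,\infty]$.

The assumption on $\mathscr L(t_0)$ gives
$$M_+\tanh a_++M_-\tanh a_->\max\{M_+,M_-\},$$
so both constants are positive. Furthermore,
$$\big|\mathbb E[\hat y_t\,\partial_zR(X,\hat y_t)]\big|=\big|\mathbb E[w_3\,\partial_tw_3]\big|\le NN'.$$
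Taking the limit along $t_k$ yields
$$M_+a_+\operatorname{sech}^2a_++M_-a_-\operatorname{sech}^2a_-=0,$$
where $a\operatorname{sech}^2a$ is read as $0$ at infinity. Hence $a_+=a_-=\infty$, and the limiting risk is $(1-M_+-M_-)/2$. ∎

*Proof of Corollary 5.* Here $\kappa_t$ is a positive constant and $\nabla_xR=-\partial_zR\,\nabla g$. By Lemma 12, $G=0$ in (13). Thus $r$ is constant on $D$, and it equals $\lim_t\mathscr L(t)$. The last statement of Theorem 1 completes the proof. ∎

## D A pinned boundary: proof of Theorem 6

Let $\gamma=1/q$ and fix $0<\beta<\min\{1,q-1\}$. Sums run over positive odd integers. Constants in this appendix depend only on $q$ and $\beta$. We will choose a small $\delta>0$ first and a small $\epsilon>0$ afterwards.

**Step 1: The dynamics.** Let
$$\chi(z)=\max\{-1,\min\{1,1+2z/\epsilon\}\}.$$
Define $V$ on $[-3,3]$ by $V(1)=0$ and $V'(z)=z-\chi(z)$. Its critical points are the global minimum $1$, the local minimum $-1$ with $V(-1)=\epsilon$, and one local maximum between them. Extend $V$ to a bounded function with a bounded Lipschitz derivative and no further critical points.

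As long as $|H_t|\le5$, the error $\phi_t=\hat y_t-g$ solves $\partial_t\phi=-\mathcal KV'(\phi)$, where $\mathcal K$ is the kernel operator of the features. The functions $\cos nx$ and $\sin nx$, with $n$ odd, form an orthogonal eigenbasis of $\mathcal K$ in $L^2(D)$. Rescale time so that the eigenvalues are $\lambda_n=n^{-q}$, and shift time so that training starts at $t=1$. Define
$$U_t(x)=\frac4\pi\sum_n(1-e^{-t\lambda_n})\frac{\sin nx}n,\qquad k_t(x)=\frac2\pi\sum_n\lambda_ne^{-t\lambda_n}\cos nx.$$
Then $k_t(x-x')$ is the integral kernel of $\mathcal Ke^{-t\mathcal K}$. For $a\in\bar D$, the Fourier series of the square wave gives
$$\int_0^t\!\!\int_Dk_{t-s}(x-x')\operatorname{sgn}(x'-a)\,dx'ds=U_t(x-a).\tag{14}$$

Choose $g=-U_1$, which is $C^1$ because $q>1$. Let $\phi$ solve $\partial_t\phi=-\mathcal K(\phi-\chi(\phi))$ with $\phi_1=U_1$. We will show that $|g|\le2$ and $|\phi_t|\le3$, so that by uniqueness $\phi_t+g$ is the prediction of the network.

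Put $\chi_s=\operatorname{sgn}$ for $s<1$ and $\chi_s=\chi(\phi_s)$ for $s\ge1$. Duhamel's formula and (14) give, for every $a\in\bar D$ and $t\ge1$,
$$\phi_t(x)=U_t(x-a)+\int_0^t\!\!\int_Dk_{t-s}(x-x')\big(\chi_s(x')-\operatorname{sgn}(x'-a)\big)dx'ds.\tag{15}$$

**Step 2: Kernel estimates.** The function $m(t)=k_t(0)$ is decreasing. Split its sum at $n=t^\gamma$, and use $\lambda e^{-t\lambda}\le\min\{1/t,\lambda\}$ and $|1-\cos u|\le2|u|^\beta$. For $t>0$ this gives
$$|k_t(x)|\le m(t)\le Kt^{\gamma-1},\qquad|k_t(x)-m(t)|\le K|x|^\beta t^{\gamma(1+\beta)-1}.\tag{16}$$
For $t\ge1$, the terms with $n\ge t^\gamma$ show that $m(t)\ge t^{\gamma-1}/K$.

We also claim that, for some $c_0\in(0,1)$ and all $t\ge1$,
$$|U_t|\le2,\qquad U_t(x)\ge c_0\min\{t^\gamma x,1\}\quad\text{for }0\le x\le2.\tag{17}$$
To see this, consider the partial sums
$$S_n(x)=\frac4\pi\sum_{j\le n}\frac{\sin jx}j=\frac2\pi\int_0^x\frac{\sin(n+1)u}{\sin u}\,du.$$
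On $[0,\pi/2]$, the arches of the integrand alternate in sign and decrease in area. The first arch contributes at most $2$. On its first half, the integrand is at least $2(n+1)/\pi$. For $n\ge3$, the first two arches together contribute a positive amount, which tends to $\frac2\pi\int_0^{2\pi}\frac{\sin u}u\,du>0$.

Since $S_n(\pi-x)=S_n(x)$, we obtain $|S_n|\le2$, and $S_n(x)\ge\min\{nx,1\}/K$ on $[0,2]$. Summation by parts gives
$$U_t=\sum_n(\mu_n-\mu_{n+2})S_n,\qquad\mu_n=1-e^{-t\lambda_n}.$$
These weights are nonnegative and sum to at most $1$. Those with $n\ge t^\gamma$ sum to at least $1-e^{-3^{-q}}$. This proves (17).

**Step 3: The position of the boundary.** Define
$$a(s)=-\frac12\int_D\chi_s,\qquad A(s)=\frac1s\int_0^sa(u)\,du,\qquad\ell(s)=\delta s^{-\gamma}.$$
If $\chi_s$ is a sharp step, $a(s)$ is its location. Consider the property
$$\chi_s(x)=\operatorname{sgn}(x-A(s))\quad\text{for all }x\in\bar D\text{ with }|x-A(s)|\ge\ell(s).\tag{$P_s$}$$
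It holds for $s<1$.

Fix $t\ge1$, and suppose that $(P_s)$ holds for all $s<t$. Then $b=a-A$ satisfies $|b(s)|\le\ell(s)$. Since $A'(s)=b(s)/s$ and $A(1)=0$,
$$|A(t)-A(s)|\le q\,\ell(s),\qquad|A(t)|\le q\delta.\tag{18}$$
We take $q\delta\le2-\pi/2$. In Steps 4 and 5 we prove that
$$\pm\phi_t(x)\ge2\epsilon\quad\text{for all }x\in\bar D\text{ with }\pm(x-A(t))\ge\ell(t).\tag{19}$$
The estimates are symmetric in the sign, so we treat the plus sign.

**Step 4: Far from the boundary.** Use (15) with $a=A(t)$. By (18), the function $\chi_s-\operatorname{sgn}(\cdot-A(t))$ is supported within distance $(q+1)\ell(s)$ of $A(t)$. It is bounded by $2$. Hence (16) gives
$$|\phi_t(x)-U_t(x-A(t))|\le K\delta\int_0^t(t-s)^{\gamma-1}s^{-\gamma}ds=K_1\delta,$$
where $K_1$ does not depend on $t$.

Set $\Lambda=(K_1+1)/c_0$ and take $\delta\le1/\Lambda$. By (17), $|\phi_t|\le3$ on $\bar D$, and $\phi_t(x)\ge\delta$ whenever $x-A(t)\ge\Lambda\ell(t)$.

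**Step 5: Near the boundary.** Let $\ell(t)\le x-A(t)\le\Lambda\ell(t)$, and use (15) with $a=x$. The function $\chi_s-\operatorname{sgn}(\cdot-x)$ has integral $2(x-a(s))$, and it is supported within distance $(\Lambda+q+1)\ell(s)$ of $x$. By (16), replacing $k_{t-s}$ with $m(t-s)$ causes an error of at most
$$K\delta^{1+\beta}\int_0^t(t-s)^{\gamma(1+\beta)-1}s^{-\gamma(1+\beta)}ds\le K\delta^{1+\beta},$$
since $\gamma(1+\beta)<1$. Therefore
$$\phi_t(x)\ge2\int_0^tm(t-s)\,(x-a(s))\,ds-K\delta^{1+\beta}.\tag{20}$$

Next, $a(s)-A(t)=b(s)-\int_s^tb(u)\,du/u$. By Fubini's theorem,
$$\int_0^tm(t-s)\Big(b(s)-\int_s^t\frac{b(u)}u\,du\Big)ds=\int_0^t\Big[m(t-s)-\frac1s\int_0^sm(t-u)\,du\Big]b(s)\,ds.$$
The bracket is nonnegative because $m$ is decreasing. Both sides can therefore only increase when $b$ is replaced by $\ell$. Since $\int_s^t\ell(u)\,du/u=q(\ell(s)-\ell(t))$, we obtain
$$\int_0^tm(t-s)\,(a(s)-A(t))\,ds\le\int_0^tm(t-s)\big[\ell(t)-(q-1)(\ell(s)-\ell(t))\big]ds.$$
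Together with $x-A(t)\ge\ell(t)$, this gives
$$\int_0^tm(t-s)\,(x-a(s))\,ds\ge(q-1)\,m(t)\int_0^t(\ell(s)-\ell(t))\,ds=\delta\,m(t)\,t^{1-\gamma}\ge\delta/K.$$
By (20), $\phi_t(x)\ge2\delta/K-K\delta^{1+\beta}$.

Fix $\delta$ small enough that this bound is positive. None of the constants depends on $\epsilon$, so we can now choose $\epsilon$ small enough that (19) holds.

**Step 6: Concluding.** The functions $\phi$, $A$ and $\ell$ are continuous, and $\chi(z)=\operatorname{sgn}z$ for $|z|\ge\epsilon$. Hence (19) implies $(P_s)$ for all $s$ in some interval $[t,t+h]$ with $h>0$. It follows that $(P_s)$ holds for all $s$, and that $|\phi_t|\le3$ for all $t$.

By (18), $A(t)$ converges to a point $x_*\in D$, and
$$\|\chi_s-\operatorname{sgn}(\cdot-x_*)\|_{L^2(D)}\le Ks^{-\gamma/2}.$$
The operator $\mathcal Ke^{-t\mathcal K}$ has norm at most $\min\{1,1/t\}$. Equation (15) with $a=x_*$ therefore gives
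$$\|\phi_t-U_t(\cdot-x_*)\|_{L^2(D)}\le K\int_0^t\min\Big\{1,\frac1{t-s}\Big\}s^{-\gamma/2}ds\to0.$$
Thus $\phi_t\to\operatorname{sgn}(\cdot-x_*)$ in $L^2(D)$, which also verifies Assumption 3.2.

Assumption 3.1 holds by the choice of $V$, and Assumption 3.3 holds because $\kappa_t\equiv1$. Condition (1) follows from $|\partial_tw_2|\le K\|V'(\phi_t)\|_{L^2(D)}\to0$. Finally,
$$\lim_{t\to\infty}\mathscr L(t)=\epsilon\,\mathbb P(X<x_*)\in(0,\epsilon).\qquad∎$$
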